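# Quickest Change Detection with Confusing Change: The Exact Minimax Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quickest change detection with a confusing change, the density of the observations moves at an unknown time from $f_0$ either to $f_B$, which must be detected, or to $f_C$, which must be ignored. Chen, Zuo, Veeravalli and Towsley introduced this problem and stated bounds on the minimax Pollak delay that differ by a factor of up to two. We prove that, once the required run length $\gamma$ exceeds a finite threshold, the minimax delay is exactly that of the classical problem with no confusing change. In particular, their lower bound fails when $f_B$ is closer to $f_C$ than to $f_0$. We give a recursive, non-randomized procedure that attains the optimum up to an additive $o(1)$. Its probability of ever alarming after a confusing change decays polynomially in $\gamma$, and the best possible exponent can be attained without knowing $f_C$. When $f_B$ is closer to $f_C$ than to $f_0$, we also find the level of this probability at which protection starts to cost delay, and the limiting cost.

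## I. Introduction

Quickest change detection (QCD) concerns how soon a change in the law of a data stream can be declared under a limit on false alarms; see [2] for the theory and its applications. Monitored systems often also undergo harmless changes, such as a shift in sensor calibration, and these should not trigger an alarm.

Chen, Zuo, Veeravalli and Towsley [1] model this with a *bad change* to $f_B$ and a *confusing change* to $f_C$. They minimize Pollak's delay for the bad change, subject to a mean run length of at least $\gamma$ both with no change and with a confusing change at any time. Let $V(\gamma)$ be the optimal value, and let $I_0=D_{KL}(f_B\|f_0)$ and $I_C=D_{KL}(f_B\|f_C)$. Their main results state that

$$
\frac{(1-o(1))\log\gamma}{\min\{I_0,I_C\}}\le V(\gamma)\le(1+o(1))\Big(\frac1{I_0}+\frac1{I_C}\Big)\log\gamma. \tag{1}
$$

The upper bound comes from their procedures S-CuSum and J-CuSum, and they leave the gap open.

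We prove that $V(\gamma)=V_0(\gamma)$ for all sufficiently large $\gamma$, where $V_0$ is the value of Pollak's classical problem. Thus $V(\gamma)\sim(\log\gamma)/I_0$. This improves the upper bound in (1) by the factor $1+I_0/I_C$, which can be arbitrarily large, and disproves the lower bound whenever $I_C<I_0$.

The classical value is known to first order from [3], [5] and up to $o(1)$ from [4], [6]. It is studied non-asymptotically in [7]. Lau and Tay [8] treat a different model, in which a nuisance change and a critical change may both occur. The closest literature is on change diagnosis [9]–[15], where one stops after any change and names its type. Its optimality results are of first order, and the alternatives are specified in advance, individually or as parametric families. There, Nikiforov [10] compares two CuSum statistics, and [12], [13] use ratios of Shiryaev-type statistics. Our procedure borrows this idea. Mei [16] showed that a mean run length can be a weak guarantee, and Ramdas [17] uses rarely selected branches to make it large under a composite null. Our exact identity also uses rare branches, and the new step is to make their effect on Pollak's delay arbitrarily small at all change points at once. Our other results control the probability of ever alarming after a confusing change, so they do not rest on this weakness of the mean.

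Section II states the problem, and Section III explains why the lower bound in (1) fails. Section IV introduces the gated Shiryaev–Roberts procedure, G-SR. Section V gives the exact minimax delay, a corrected lower bound, guarantees for G-SR with known and unknown $f_C$, and the price of stronger protection. Section VI evaluates the results on the examples of [1], and Section VII concludes. Proofs are in the appendices.

## II. Problem Formulation & Preliminary

The observations $X_1,X_2,\dots$ are independent and take values in a Polish space. The densities $f_0,f_B,f_C$, taken with respect to a $\sigma$-finite measure, are distinct and positive, and $I_0,I_C<\infty$. Under $\mathbb P_{\nu,g}$, $X_t$ has density $f_0$ for $t<\nu$ and density $g$ for $t\ge\nu$. Under $\mathbb P_\infty$ there is no change. We write $\mathbb E_g=\mathbb E_{1,g}$, and abbreviate $f_B,f_C$ to $B,C$ in subscripts. Put

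$$
W_t=\log\frac{f_B(X_t)}{f_0(X_t)},\quad \Lambda_t=\log\frac{f_B(X_t)}{f_C(X_t)},\quad S_t=\sum_{i\le t}W_i,\quad Z_t=\sum_{i\le t}\Lambda_i .
$$

Stopping times take values in $\{1,2,\dots,\infty\}$. As is usual for Pollak's criterion [4], they may use independent randomization. Suprema of quantities conditioned on $\{T\ge\nu\}$ range over those $\nu$ with $\mathbb P_\infty(T\ge\nu)>0$.

**False Alarm Measure.** The class in [1] is

$$
\mathcal C_\gamma=\Big\{T:\ \mathbb E_\infty T\ge\gamma,\ \inf_{\nu\ge1}\mathbb E_{\nu,C}T\ge\gamma\Big\}.
$$

We also use the worst-case probability of confusion,

$$
\mathrm{PC}_g(T)=\sup_{\nu}\mathbb P_{\nu,g}(T<\infty\mid T\ge\nu).
$$

The measures $\mathbb P_{\nu,C}$, $\nu\ge1$, are equivalent. Hence $\mathrm{PC}_{C}(T)<1$ implies $\mathbb E_{\nu,C}T=\infty$ for every $\nu$.

**Delay Measure.** Pollak's delay is $\mathrm{WADD}(T)=\sup_\nu\mathbb E_{\nu,B}[T-\nu\mid T\ge\nu]$. Equivalently, $\mathrm{WADD}(T)\le d$ if and only if

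$$
\mathbb E_{\nu,B}(T-\nu)^+\le d\,\mathbb P_\infty(T\ge\nu)\quad\text{for all }\nu. \tag{2}
$$

**Optimization Problem.** For $\gamma>1$ and $0<\beta<1$, define

$$
\begin{aligned}
V_0(\gamma)&=\inf\{\mathrm{WADD}(T):\mathbb E_\infty T\ge\gamma\},\\
V(\gamma)&=\inf\{\mathrm{WADD}(T):T\in\mathcal C_\gamma\},\\
V(\gamma,\beta)&=\inf\{\mathrm{WADD}(T):\mathbb E_\infty T\ge\gamma,\ \mathrm{PC}_{C}(T)\le\beta\}.
\end{aligned}
$$

Then $V_0(\gamma)\le V(\gamma)\le V(\gamma,\beta)$. By [3], [5], $V_0(\gamma)\sim(\log\gamma)/I_0$. Throughout, $n=\lfloor(\log\gamma)/I_0\rfloor$.

**Methodology.** The Shiryaev–Roberts (SR) statistic is $R_t=(1+R_{t-1})e^{W_t}$. For $R_0=x$, let $\tau_A^x=\inf\{t\ge1:R_t\ge A\}$. Let $R_\infty$ have the limiting law of $R_t$ under $\mathbb P_\infty$, and set

$$
c(x)=\mathbb E_B\log\Big(1+x+\sum_{t\ge1}e^{-S_t}\Big).
$$

This function is nonnegative, continuous and increasing, and $\mathbb Ec(R_\infty)<\infty$. Results with an $o(1)$ error use the following condition.

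**(R)** $W_1$ has a continuous distribution and $\mathbb E_BW_1^2<\infty$.

Let $\kappa_a$ be the overshoot of $S_t$ at its first passage over $a$. Put $\zeta=\lim_{a\to\infty}\mathbb E_Be^{-\kappa_a}$ and $\varkappa=\lim_{a\to\infty}\mathbb E_B\kappa_a$.

**Lemma 1** ([6, Theorems 3.1, 3.2 and 3.4(i),(ii)]). *Under (R), as $A,\gamma\to\infty$:*

(a) *$\mathbb E_\infty\tau_A^x\sim A/\zeta$ if $x=o(A)$.*

(b) *For fixed $x\ge0$, $\mathbb E_B\tau_A^x=(\log A+\varkappa-c(x))/I_0+o(1)$.*

(c) *$V_0(\gamma)=(\log(\zeta\gamma)+\varkappa-\mathbb Ec(R_\infty))/I_0-1+o(1)$.*

(d) *The SR rule with threshold $A$, started from its quasi-stationary law, has delay $V_0(A/\zeta)+o(1)$. Under $\mathbb P_\infty$ its run length is geometric, with mean asymptotic to $A/\zeta$.*

The $-1$ in (c) appears because [6] also counts the first post-change observation.

## III. Characterization of the Role of a Confusing Change

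The lower bound in [1] adapts an argument of Lai [5]. If $\mathbb ET\ge\gamma$ under one fixed measure, then some window of length $m$ has conditional alarm probability at most $m/\gamma$. Appendix A of [1] needs this window to start at $\nu$ under $\mathbb P_{\nu,C}$. That does not follow, because the measure changes with $\nu$. The quiet window may lie long after the confusing change, on histories that are very unlikely under $f_0$.

Pollak's criterion gives such histories almost no weight. A rule may therefore stay silent for as long as the data resemble $f_C$, at almost no cost in delay.

Lorden's criterion instead takes the worst history. Since the densities are positive, Lorden's delay is the same whether the pre-change density is $f_0$ or $f_C$. Applying [3] to each shows that the left side of (1) is a valid lower bound for Lorden's delay over $\mathcal C_\gamma$. So the two criteria differ at first order when $I_C<I_0$.

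A confusing change does have a cost when $\gamma$ is close to one. Let $f_0,f_C,f_B$ be Bernoulli with parameters $0.5,0.8,0.9$, and let $\gamma=1+\delta$ with $\delta$ small. Stop at time 1, except that if $X_1=0$, wait until time 2 with probability $2\delta$. This gives $V_0(\gamma)\le\delta/5$. On the other hand, if $\mathrm{WADD}(T)\le d$, then bounding likelihood ratios gives

$$
\mathbb P_\infty(T>t)\le(5d)^t,\qquad \mathbb P_C(T>1)\le2d,\qquad \mathbb P_C(T>t)\le(8d)^t.
$$

Hence $V(\gamma)\ge(1/2-o(1))\delta$ as $\delta\to0$. Some restriction on $\gamma$ is therefore necessary in Theorem 1.

## IV. Gated Shiryaev–Roberts Procedure

G-SR runs the SR statistic for the bad change together with one SR statistic for each density to be ignored. Given positive densities $g_1,\dots,g_J\notin\{f_0,f_B\}$ and thresholds $H_1,\dots,H_J\ge1$, it proceeds as follows.

**Algorithm 1 (G-SR).**

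1. Set $R_0=\log\gamma$ and $Q_0^j=0$ for $j\le J$.
2. On observing $X_t$, update
$$
R_t=(1+R_{t-1})\frac{f_B(X_t)}{f_0(X_t)},\qquad Q_t^j=(1+Q_{t-1}^j)\frac{g_j(X_t)}{f_0(X_t)}.
$$
3. Stop at
$$
T_{\rm G}=\inf\big\{t\ge1:R_t\ge\max\{A,H_1Q_t^1,\dots,H_JQ_t^J\}\big\}.
$$

We always choose $A\sim\zeta\gamma$ with $\mathbb E_\infty\tau_A^{\log\gamma}\ge\gamma$, which Lemma 1(a) permits. When $f_C$ is known, we take $J=1$, $g_1=f_C$ and $H_1=H$.

Call the gate *open* when $R_t\ge H_jQ_t^j$ for all $j$. After a bad change, the gate typically opens before $R_t$ reaches $A$. After a confusing change, $R_t/Q_t^1$ decays exponentially, and the gate typically never opens.

## V. Theoretical Guarantees

We begin with the value of the problem posed in [1].

**Theorem 1 (Exact Minimax Delay).** *Let $D=D_{KL}(f_C\|f_0)\in(0,\infty]$. Then*

$$
V(\gamma)=V_0(\gamma)
$$

*in each of the following cases:*

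(i) *$V_0(\gamma)>1/(e^D-1)$, which holds for all sufficiently large $\gamma$;*

(ii) *(R) holds, $\gamma>2/D$ and $\gamma\ge\gamma_0$, where $\gamma_0$ depends only on $f_0$ and $f_B$.*

*In both cases the infimum is approached by rules that do not depend on $f_C$ and satisfy $\mathbb E_{\nu,C}T=\infty$ for every $\nu$.*

The proof is in Appendix A. It mixes a nearly optimal classical rule with rare branches that can run forever after a confusing change. A further branch keeps the rare ones from dominating when we condition on $\{T\ge\nu\}$ for large $\nu$. Neither condition on $\gamma$ involves $I_C$.

Under (R), Theorem 1 and Lemma 1(c) replace (1) by

$$
V(\gamma)=\frac{\log(\zeta\gamma)+\varkappa-\mathbb Ec(R_\infty)}{I_0}-1+o(1).
$$

The quantity $\min\{I_0,I_C\}$ does govern the probability of confusion.

**Theorem 2 (Universal Detection Delay Lower Bound).** *As $\beta\to0$, uniformly over $T$ with $\mathrm{PC}_C(T)\le\beta$,*

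$$
\mathrm{WADD}(T)\ge(1-o(1))\frac{\log(1/\beta)}{\min\{I_0,I_C\}}.
$$

Appendix B proves this by a change of measure of the kind used in change diagnosis [9], [11]. Define

$$
\theta^*(g)=\min\{1,\ D_{KL}(f_B\|g)/I_0\}.
$$

By Theorem 2, rules with delay $(1+o(1))V_0(\gamma)$ must have $\mathrm{PC}_C\ge\gamma^{-\theta^*(f_C)-o(1)}$. G-SR approaches this exponent with vanishing additive excess delay.

**Theorem 3 (G-SR False Alarm Bound).** *Assume (R), and take $J=1$, $g_1=f_C$ and $1\le H\le\gamma$. There is a constant $C_1$, depending only on the three densities, such that for all large $\gamma$,*

$$
\mathbb E_\infty T_{\rm G}\ge\gamma,\qquad \mathrm{PC}_C(T_{\rm G})\le\frac{C_1\log^2\gamma}{H}.
$$

*In particular, $T_{\rm G}\in\mathcal C_\gamma$ if $H>C_1\log^2\gamma$.*

Appendix C proves this by bounding fractional moments of $R_t/Q_t^1$, uniformly in the change point.

**Theorem 4 (G-SR Detection Delay).** *Assume (R). Fix $g_1,\dots,g_J$ and $0<\theta_j<\theta^*(g_j)$, and let $H_j=\gamma^{\theta_j}$. Then*

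$$
\mathrm{WADD}(T_{\rm G})=V_0(\gamma)+o(1)\quad\text{as }\gamma\to\infty.
$$

The proof is in Appendix D. The head start makes $R_{\nu-1}$ essentially as favorable as a stationary value for every $\nu$, and the expected wait for the gate tends to zero. Since G-SR is deterministic, Theorems 3 and 4 disprove the lower bound in (1) for non-randomized rules as well.

**Theorem 5 (Unknown Confusing Change).** *Assume (R). There are G-SR rules $T_\gamma$, depending only on $f_0,f_B,\gamma$, such that $\mathbb E_\infty T_\gamma\ge\gamma$ and $\mathrm{WADD}(T_\gamma)=V_0(\gamma)+o(1)$, and such that for every positive density $g\notin\{f_0,f_B\}$,*

$$
\mathrm{PC}_g(T_\gamma)\le\gamma^{-\theta^*(g)+o(1)}.
$$

Appendix E constructs these rules from a slowly growing number of gates. By Theorem 2, the exponent is optimal for every $g$ with $D_{KL}(f_B\|g)<\infty$, even among rules designed for that $g$.

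Finally, we determine when protection stops being free.

**Theorem 6 (Price of Protection).** *Assume (R) and $I_C<I_0$, and suppose $W_1,\Lambda_1$ have finite moments of all orders under $f_B$. Let $\rho=I_C/I_0$ and $\sigma^2=\mathrm{Var}_B(\rho W_1-\Lambda_1)$. Then $\sigma>0$. Fix $u\in\mathbb R$ and define $\beta$ by*

$$
\log\frac1\beta=\rho\log\gamma-\sigma\sqrt{n(\log n-2\log\log n+u)}.
$$

*Then*

$$
\lim_{\gamma\to\infty}\big[V(\gamma,\beta)-V_0(\gamma)\big]=\frac{\sigma e^{-u/2}}{I_C\sqrt{2\pi}}.
$$

*G-SR with $H=C_1(\log^2\gamma)/\beta$ attains $V(\gamma,\beta)$ up to $o(1)$.*

By monotonicity in $\beta$, the price tends to zero if $u\to\infty$ with $\gamma$, and to infinity if $u\to-\infty$. The proof is in Appendix F. Its converse turns any feasible rule into a classical rule that is faster by the stated amount and has almost the same run length.

## VI. Numerical Examples

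Table I evaluates our formulas for the three examples of [1]. The densities are Gaussian with unit variance and pre-change mean zero. The entries come from the formulas, not from simulation. "Slope" means the coefficient of $\log\gamma$.

**Table I.**

| | Scenario 1 | Scenario 2 | Scenario 3 |
|---|---|---|---|
| Means of $f_C,f_B$ | $-0.5,\ 0.5$ | $0.7,\ 1.2$ | $1,\ 0.5$ |
| Lower slope stated in [1] | 8 | 8 | 8 |
| Upper slope in [1] | 10 | 9.39 | 16 |
| Slope of $V(\gamma)$ | 8 | **1.39** | 8 |
| $V=V_0$ once $V_0$ exceeds | 7.52 | 3.61 | 1.55 |
| Exponent $\theta^*(f_C)$ | 1 | 0.174 | 1 |

With the thresholds of [1], neither S-CuSum nor J-CuSum can stop before the ordinary CuSum of $\Lambda_t$ reaches $\log\gamma$. In Scenario 2 their delays are therefore asymptotically at least $5.76$ times that of G-SR. The price in Theorem 6 is about $0.93e^{-u/2}$ observations in that scenario.

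## VII. Conclusion and Discussion

Beyond a finite value of $\gamma$, a confusing change adds nothing to the minimax delay in the formulation of [1]. For an additional $o(1)$ in delay, one can ignore any fixed confusing change forever with probability tending to one, without knowing its density.

Theorem 1 is an identity of infima over randomized rules, and we do not claim that the infimum is attained. The convergence in Theorem 5 is pointwise in $g$, and the growth rate of the number of gates is not explicit. As in [1], only one change occurs, and G-SR can be slow to detect a bad change that follows a long confusing period. The analogue of Theorem 6 for $I_C\ge I_0$ is not treated here.

## Appendix A. Proof of Theorem 1

Write $v=V_0(\gamma)$ and fix $\epsilon\in(0,1)$. It suffices to construct $T\in\mathcal C_\gamma$, with the stated additional properties, such that $\mathrm{WADD}(T)\le v+2\epsilon$.

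*Step 1: a classical rule with spare run length.* Choose $\tau_0$ with $\mathbb E_\infty\tau_0\ge\gamma$ and $\mathrm{WADD}(\tau_0)\le v+\epsilon$. Let $\tau_1=\tau_0+\xi$, where $\xi$ is an independent Bernoulli$(\epsilon)$ variable. We have

$$
(\tau_1-\nu)^+=(\tau_0-\nu)^++\xi\mathbf 1\{\tau_0\ge\nu\}.
$$

By (2), $\mathrm{WADD}(\tau_1)\le v+2\epsilon$. Also $\mathbb E_\infty\tau_1\ge\gamma+\epsilon$.

*Step 2: a rule with a slowly decaying tail.* We find $\tau_2$ and $0<\eta<D$ such that

$$
\mathrm{WADD}(\tau_2)\le v,\qquad\mathbb P_\infty(\tau_2\ge\nu)=e^{-\eta(\nu-1)}. \tag{3}
$$

In case (i), let $\tau_2$ be geometric with mean $1+v$, independent of the data. Its delay is $v$, and $\eta=\log(1+1/v)<D$.

In case (ii), use the rule of Lemma 1(d) with threshold $2\zeta\gamma/3$. Its delay is $v-I_0^{-1}\log(3/2)+o(1)$, and $\eta\sim3/(2\gamma)$. For $\gamma\ge\gamma_0(f_0,f_B)$, it satisfies (3) with $\eta\le2/\gamma<D$.

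*Step 3: rare branches.* Let $\mathcal D$ be the countable set of rational-valued simple functions over a countable algebra generating the Borel sets. Enumerate, by $j\ge1$, all triples $(\phi,\chi,K)\in\mathcal D^2\times\mathbb N$ satisfying

$$
\mathbb E_\infty e^{\phi(X_1)}<e^{-\eta},\qquad\mathbb E_B\chi(X_1)<0. \tag{4}
$$

For the $j$th triple, let $U_j$ be the first $t$ at which $\sum_{i\le t}\phi(X_i)$ or $\sum_{i\le t}\chi(X_i)$ is below $-K$. Markov's inequality gives

$$
\mathbb P_\infty(U_j\ge\nu)\le e^K\big(\mathbb E_\infty e^{\phi(X_1)}\big)^{\nu-1}.
$$

At time $\nu-1$ the second sum is at most $(\nu-1)\|\chi\|_\infty$. Wald's identity therefore gives

$$
\mathbb E_{\nu,B}[U_j-\nu+1\mid U_j\ge\nu]\le\frac{K+\nu\|\chi\|_\infty}{|\mathbb E_B\chi(X_1)|}.
$$

Because the first inequality in (4) is strict, there is $M_j\in[1,\infty)$ with

$$
\mathbb E_{\nu,B}(U_j-\nu)^+\le M_je^{-\eta(\nu-1)}\quad\text{for all }\nu. \tag{5}
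$$

Since $D>\eta$, the Donsker–Varadhan formula provides a bounded $\phi$ with $\mathbb E_C\phi-\log\mathbb E_\infty e^\phi>\eta$. After adding a constant to $\phi$, we have $\mathbb E_C\phi>0$ and $\mathbb E_\infty e^\phi<e^{-\eta}$. Since $f_C\ne f_B$, some bounded $\chi$ has $\mathbb E_C\chi>0>\mathbb E_B\chi$.

Every bounded measurable function is a limit in probability, under all three densities, of a uniformly bounded sequence from $\mathcal D$. We may thus take $\phi,\chi\in\mathcal D$. Under $\mathbb P_{\nu,C}$, both sums then tend to $+\infty$ almost surely. Taking $K$ large shows that for every $\nu$ some $j$ has $\mathbb P_{\nu,C}(U_j=\infty)>0$.

*Step 4: mixing.* Let $p=\epsilon/(2(\gamma+\epsilon))$. Before seeing the data, select $\tau_2$ with probability $p$, select $U_j$ with probability $p\epsilon2^{-j}/M_j$, and select $\tau_1$ with the remaining probability $q\ge1-2p$. Call the resulting rule $T$. It does not depend on $f_C$.

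We have $\mathbb E_\infty T\ge(1-2p)(\gamma+\epsilon)=\gamma$. Step 3 gives $\mathbb E_{\nu,C}T=\infty$ for every $\nu$. By (2), (3) and (5),

$$
\begin{aligned}
\mathbb E_{\nu,B}(T-\nu)^+&\le q(v+2\epsilon)\mathbb P_\infty(\tau_1\ge\nu)+p(v+\epsilon)\mathbb P_\infty(\tau_2\ge\nu)\\
&\le(v+2\epsilon)\mathbb P_\infty(T\ge\nu).
\end{aligned}
$$

Hence $\mathrm{WADD}(T)\le v+2\epsilon$. ∎

## Appendix B. Proof of Theorem 2

We may assume that $m=\mathbb E_BT\le\mathrm{WADD}(T)+1$ is finite. A change of measure, Jensen's inequality and Wald's identity give

$$
\beta\ge\mathbb P_C(T<\infty)=\mathbb E_Be^{-Z_T}\ge e^{-I_Cm}.
$$

Thus $m\ge\log(1/\beta)/I_C$. In particular, $m\to\infty$ as $\beta\to0$.

Let $w_t=m^{-1}(1-1/m)^{t-1}$. Since $\mathbb P_{t,C}(T=t)\le\beta$ for every $t$,

$$
\beta\ge\sum_{t\ge1}w_t\mathbb P_{t,C}(T=t)=\mathbb E_B\big[w_Te^{-S_T+W_T-\Lambda_T}\big].
$$

Here $-\mathbb E_B\log w_T\le1+\log m$. Bounding the last term of a nonnegative sum by the whole sum and using Wald's identity,

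$$
\mathbb E_B(\Lambda_T-W_T)\le\sqrt m+m\,\mathbb E_B(\Lambda_1-W_1-\sqrt m)^+=o(m).
$$

Jensen's inequality now gives $\log(1/\beta)\le(I_0+o(1))m$. The two bounds on $m$ prove the theorem. ∎

## Appendix C. Proof of Theorem 3

From here on, $\gamma$ is large, and $C$ denotes constants independent of $\gamma$, $t$ and $\nu$. We repeatedly use $(\sum a_i)^s\le\sum a_i^s$ for $a_i\ge0$ and $0<s\le1$. For distinct densities $f,g$ and $1/2\le s<1$, Hölder's inequality gives

$$
\int f^sg^{1-s}\le\Big(\int\sqrt{fg}\Big)^{2(1-s)}<1. \tag{6}
$$

**Lemma 2.** *For all $t\ge0$ and $1/2\le s\le1-1/\log\gamma$,*

$$
\mathbb E_\infty[R_t^s\mid T_{\rm G}>t]\le C\log\gamma,\qquad
\mathbb P_\infty(T_{\rm G}=t+1\mid T_{\rm G}>t)\le\delta_\gamma:=\frac{C\log\gamma}{\sqrt\gamma}.
$$

*These bounds are uniform over all choices of gates. For each fixed $g_j$ and large $\gamma$, we also have $\mathbb E_\infty[(Q_t^j)^{1/2}\mid T_{\rm G}>t]\le C(g_j)$ for all $t$.*

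*Proof.* Let $\lambda=\int f_B^sf_0^{1-s}$ and $b=\max\{\log\gamma,\lambda/(1-\lambda)\}$. By (6), $b\le C\log\gamma<A^s$. Put

$$
u_t=\mathbb E_\infty[R_t^s\mid T_{\rm G}>t],\qquad h_t=\mathbb P_\infty(T_{\rm G}=t\mid T_{\rm G}>t-1).
$$

We have $u_0\le b$. Suppose $u_{t-1}\le b$. Since $R_t\ge A$ on $\{T_{\rm G}=t\}$,

$$
(1-h_t)u_t+h_tA^s\le\mathbb E_\infty[R_t^s\mid T_{\rm G}>t-1]\le\lambda(1+u_{t-1})\le b.
$$

Hence $h_t\le b/A^s<1$ and $u_t\le b$. Induction proves the first two bounds.

The conditional mean $v_t$ of $(Q_t^j)^{1/2}$ satisfies $v_0=0$ and

$$
v_t\le\frac{\int\sqrt{f_0g_j}}{1-\delta_\gamma}\,(1+v_{t-1}).
$$

For large $\gamma$, the coefficient is at most a fixed number below one. ∎

Now let $g$ be a positive density, let $s$ be as in Lemma 2, and suppose that for some $j$,

$$
a:=\max\big\{\mathbb E_g(f_B/g_j)^s,\ \mathbb E_g(f_0/g_j)^s\big\}<1. \tag{7}
$$

For $t\ge\nu$ we have $Q_t^j\ge\prod_{i=\nu}^t(g_j/f_0)(X_i)$. Expanding the recursion for $R_t$ gives

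$$
\frac{R_t}{Q_t^j}\le R_{\nu-1}\prod_{i=\nu}^t\frac{f_B}{g_j}(X_i)+\sum_{k=\nu}^t\ \prod_{i=\nu}^{k-1}\frac{f_0}{g_j}(X_i)\prod_{i=k}^t\frac{f_B}{g_j}(X_i).
$$

With $m=t-\nu+1$, Lemma 2 and independence yield

$$
\mathbb E_{\nu,g}\big[(R_t/Q_t^j)^s\mid T_{\rm G}\ge\nu\big]\le(C\log\gamma+m)a^m.
$$

An alarm at time $t$ requires $R_t/Q_t^j\ge H_j$. By Markov's inequality and a sum over $m\ge1$,

$$
\mathrm{PC}_g(T_{\rm G})\le H_j^{-s}\Big(\frac{C\log\gamma}{1-a}+\frac1{(1-a)^2}\Big). \tag{8}
$$

Take $g=g_1=f_C$ and $s=1-1/\log\gamma$. Then (6) gives $1/(1-a)\le C\log\gamma$, and $H\le\gamma$ gives $H^{-s}\le e/H$. This proves the bound on $\mathrm{PC}_C$. Finally, $T_{\rm G}\ge\tau_A^{\log\gamma}$, so $\mathbb E_\infty T_{\rm G}\ge\gamma$. ∎

## Appendix D. Proof of Theorem 4

Let $N(x,y)$ be the stopping time of G-SR started from $R_0=x$ and $Q_0^j=y_j$. It is nonincreasing in $x$, and $N(x,y)\ge\tau_A^x$. Put $\omega(y)=1+\sum_j\sqrt{y_j}$. The next lemma allows arbitrary thresholds $H_j$.

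**Lemma 3.** *Fix $g_1,\dots,g_J$ and $\Delta\ge0$. Suppose that for every fixed $K$,*

$$
\mathbb E_B[N(x,y)-\tau_A^x]\le\Delta+o(1)\,\omega(y), \tag{9}
$$

*uniformly in $0\le x\le K$ and $y\ge0$. Then $\mathrm{WADD}(T_{\rm G})\le V_0(\gamma)+\Delta+o(1)$.*

*Proof.* Since $\mathbb E_B\tau_A^x$ is monotone in $x$ and $c$ is continuous, Lemma 1(b) holds uniformly on $[0,K]$. Let $c_K(x)=c(x\wedge K)$. Condition on the state at time $t=\nu-1$ and replace $R_t$ by $R_t\wedge K$, which can only increase the delay. By (9) and Lemma 2,

$$
\mathrm{WADD}(T_{\rm G})+1\le\frac{\log A+\varkappa-\inf_t\mathbb E_\infty[c_K(R_t)\mid T_{\rm G}>t]}{I_0}+\Delta+o(1). \tag{10}
$$

Fix $m$. For $t\ge m$, let $R'$ be the SR statistic computed from $X_{t-m+1},\dots,X_t$ with zero start. Then $R_t\ge R'$, and $R'$ is independent of $\{T_{\rm G}>t-m\}$. By Lemma 2,

$$
\begin{aligned}
\mathbb E_\infty[c_K(R_t)\mid T_{\rm G}>t]&\ge\mathbb E_\infty\big[c_K(R')\mathbf 1\{T_{\rm G}>t\}\mid T_{\rm G}>t-m\big]\\
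&\ge\mathbb E_\infty c_K(R')-m\delta_\gamma c(K).
\end{aligned}
$$

For $t<m$, we have $R_t\ge e^{S_t}\log\gamma\to\infty$ and $\mathbb P_\infty(T_{\rm G}>t)\to1$. The conditional expectation then tends to $c(K)$.

The law of $R'$ depends only on $m$, and it converges to that of $R_\infty$. Letting $\gamma\to\infty$ and then $m\to\infty$, the infimum in (10) has lower limit at least $\mathbb Ec_K(R_\infty)$. Now let $K\to\infty$, and use monotone convergence, $A\sim\zeta\gamma$ and Lemma 1(c). ∎

It remains to verify (9) with $\Delta=0$. We work under $\mathbb P_B$, with $x\le K$, $N=N(x,y)$ and $\tau=\tau_A^x$.

*Step 1: the gate opens early.* Take any $0<\mu_j<\min\{I_0,D_{KL}(f_B\|g_j)\}$. For a positive density $h$, monotone convergence gives

$$
\frac{\mathbb E_B(h/f_B)^s-1}{s}\to-D_{KL}(f_B\|h)\quad\text{as }s\downarrow0.
$$

So some $s\in(0,1/2]$ makes both $\mathbb E_B(f_0/f_B)^s$ and $\mathbb E_B(g_j/f_B)^s$ at most $e^{-s\mu_j}$, for all $j$. Since $R_t\ge e^{S_t}$,

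$$
\frac{Q_t^j}{R_t}\le y_j\prod_{i=1}^t\frac{g_j}{f_B}(X_i)+\sum_{k=1}^t\prod_{i<k}\frac{f_0}{f_B}(X_i)\prod_{i=k}^t\frac{g_j}{f_B}(X_i).
$$

Therefore, for any thresholds,

$$
\mathbb P_B(R_t<H_jQ_t^j)\le H_j^s(y_j^s+t)e^{-s\mu_jt}. \tag{11}
$$

Because $\theta_j<\theta^*(g_j)$, we can choose the $\mu_j$ and some $\alpha<1$ with $\theta_jI_0<\alpha\mu_j$ for all $j$. Let $n'=\lceil\alpha n\rceil$. Let $G$ be the last time $t\ge1$ at which the gate is closed, or zero if there is none. Then

$$
\mathbb E_B(G+1-n')^+\le\sum_j\sum_{t\ge n'}t\gamma^{s\theta_j}(y_j^s+t)e^{-s\mu_jt}=o(1)\,\omega(y). \tag{12}
$$

*Step 2: $\tau$ is rarely early.* We have $R_t\le e^{S_t}(K+\Xi)$, where $\Xi=\sum_{k\ge0}e^{-S_k}$ and $\mathbb E_B\sqrt\Xi<\infty$. Let $\epsilon=(1-\alpha)I_0/3$. For large $\gamma$, the event $\{\tau<n'\}$ implies

$$
\log(K+\Xi)>\epsilon n\quad\text{or}\quad\max_{t\le n}(S_t-I_0t)>\epsilon n.
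$$

The first event has exponentially small probability. By Doob's inequality, the second has probability at most

$$
\frac4{\epsilon^2n^2}\,\mathbb E_B\big[((S_n-I_0n-\epsilon n/2)^+)^2\big]=o(1/n),
$$

because $(S_n-I_0n)^2/n$ is uniformly integrable under (R). Thus $\mathbb E_B(n'-\tau)^+=o(1)$. Together with (12), this gives

$$
\mathbb E_B(G+1-\tau)^+=o(1)\,\omega(y). \tag{13}
$$

*Step 3: the extra wait.* Let $L$ be the least $l\ge0$ such that $S_{\tau+k}\ge S_\tau$ for all $k\ge l$. By the strong Markov property, its law does not depend on $\gamma,x,y$. It has finite mean, since $\mathbb P_B(S_k<0)\le(\int\sqrt{f_0f_B})^k$.

We have $R_t\ge A$ for all $t\ge\tau+L$, so $N\le\max\{G+1,\tau+L\}$. Also $N=\tau$ if $G<\tau$. Hence, for any $M>0$,

$$
N-\tau\le(1+M)(G+1-\tau)^++L\mathbf 1\{L>M\}.
$$

Letting $M\to\infty$ slowly enough and using (13) proves (9) with $\Delta=0$. Lemma 3 gives the upper bound on the delay. The lower bound follows from $\mathbb E_\infty T_{\rm G}\ge\gamma$. ∎

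## Appendix E. Proof of Theorem 5

Choose a countable $L^1$-dense set of probability densities. Consider all densities

$$
h=(1-\epsilon)h'+\epsilon(f_0+f_B)/2\notin\{f_0,f_B\},
$$

with $h'$ in that set and $\epsilon\in(0,1)$ rational. Enumerate as $(g_j,\theta_j)_{j\ge1}$ all pairs of such an $h$ and a rational number in $(0,\theta^*(h))$.

By Theorem 4, there are increasing $\gamma_J\to\infty$ such that G-SR with the first $J$ pairs has delay at most $V_0(\gamma)+1/J$ for all $\gamma\ge\gamma_J$. Let $T_\gamma$ be this rule when $\gamma_J\le\gamma<\gamma_{J+1}$. The claims on run length and delay follow.

Fix $g$, a rational $\theta\in(0,\theta^*(g))$, and $s\in[1/2,1)$. The map $h\mapsto D_{KL}(f_B\|h)$ is lower semicontinuous in $L^1$. So on some neighborhood of $g$ we have $\theta^*(h)>\theta$ and $h\notin\{f_0,f_B\}$.

For $f\in\{f_0,f_B\}$ we have $f/h\le2/\epsilon$. As $h'\to g$ in $L^1$ with $\epsilon$ fixed, bounded convergence gives

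$$
\limsup\mathbb E_g(f/h)^s\le(1-\epsilon)^{-s}\int f^sg^{1-s}.
$$

By (6), the right side is below one for small $\epsilon$. Hence some listed pair has $\theta_j=\theta$ and satisfies (7).

For large $\gamma$, the rule $T_\gamma$ uses this pair. The constant in (8) does not depend on the other gates, so $\mathrm{PC}_g(T_\gamma)=O(\gamma^{-s\theta}\log\gamma)$. Let $s\uparrow1$ and $\theta\uparrow\theta^*(g)$. ∎

## Appendix F. Proof of Theorem 6

If $\sigma=0$, then $\Lambda_1=\rho W_1$ almost surely. This would give $1=\mathbb E_Be^{-\Lambda_1}=\int f_0^\rho f_B^{1-\rho}<1$. So $\sigma>0$.

Let $\Delta$ denote the claimed limit, and put

$$
b=\sigma\sqrt{n(\log n-2\log\log n+u)},\qquad w=n^{0.3},\qquad Y=\rho S_n-Z_n,
$$

$$
t_0=n+\frac{I_0n-S_n}{I_0},\qquad t_C=n+\frac{I_Cn-b-Z_n}{I_C}.
$$

Then $t_C-t_0=(Y-b)/I_C$.

### 1. Two random walk estimates

Under $\mathbb P_B$, $Y$ is a sum of $n$ centered i.i.d. variables with variance $\sigma^2$ and finite third moment. Let $\bar\Phi$ be the standard normal tail. The non-uniform Berry–Esseen inequality [18, Ch. 5] states that

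$$
\big|\mathbb P_B(Y>\sigma\sqrt n\,z)-\bar\Phi(z)\big|\le\frac C{\sqrt n(1+|z|^3)}\quad\text{for all }z.
$$

Integrating from $z$ to $\infty$ gives, as $z\to\infty$,

$$
\mathbb E_B(Y-\sigma\sqrt n\,z)^+=(1+o(1))\frac{\sigma\sqrt n\,e^{-z^2/2}}{\sqrt{2\pi}\,z^2}+O(z^{-2}).
$$

If $\sigma\sqrt n\,z=b+O(w)$, then $z^2=\log n-2\log\log n+u+o(1)$. Consequently, for every fixed real $k$,

$$
\mathbb E_B(t_C-t_0+kw)^+\to\Delta. \tag{14}
$$

Let $\Omega$ be the event that, for all $0\le k<t\le2n$,

$$
\max\big\{|S_t-S_k-I_0(t-k)|,\ |Z_t-Z_k-I_C(t-k)|\big\}\le n^{0.01}\sqrt{t-k}.
$$

For $p\ge2$, the centered increments have $p$th absolute moments $O((t-k)^{p/2})$. Markov's inequality and a union bound show that $\mathbb P_B(\Omega^c)$ decays faster than every power of $n$.

On $\Omega$, both $t_0$ and $t_C$ are $n+O(n^{0.51})$. For $t\le2n$,

$$
S_t-\log\gamma=I_0(t-t_0)+O\big(n^{0.01}|t-t_0|^{1/2}+n^{0.27}\big),
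$$

and the same holds with $Z_t,\log(1/\beta),I_C,t_C$ in place of $S_t,\log\gamma,I_0,t_0$. Thus on $\Omega$, for large $n$ and $1\le t\le2n$,

$$
\begin{aligned}
\pm(t-t_0)\ge w&\ \Longrightarrow\ \pm(S_t-\log\gamma)\ge I_0w/2,\\
\pm(t-t_C)\ge w&\ \Longrightarrow\ \pm(Z_t-\log(1/\beta))\ge I_Cw/2.
\end{aligned} \tag{15}
$$

### 2. Upper bound

Take $H=C_1(\log^2\gamma)/\beta$. Since $0<\rho<1$, we have $1\le H\le\gamma$ for large $\gamma$, and Theorem 3 shows that G-SR is feasible. We verify (9), writing $N=N(x,y)$ and $\tau=\tau_A^x$ with $x\le K$.

By (11) and Markov's inequality for $e^{-sS_t}$, there are constants $s,\mu>0$ with

$$
\mathbb P_B(N>t)\le\big(A^s+H^s(y^s+t)\big)e^{-s\mu t}.
$$

Hence $(\mathbb E_BN^2)^{1/2}\le C(n+\log(1+y))$. For $y>n^4$ this is $o(1)\sqrt y$, which gives (9). For $y\le n^4$, Cauchy–Schwarz shows that $\Omega^c$ contributes $o(1)$.

Now work on $\Omega$, with $y\le n^4$. Because $I_0>I_C$, both $S_k$ and $S_k-Z_k$ are at least $-Cn^{0.02}$ for $k\le2n$. The recursions give

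$$
R_t=e^{S_t}\Big(x+\sum_{k=0}^{t-1}e^{-S_k}\Big),\qquad Q_t^1=e^{S_t-Z_t}\Big(y+\sum_{k=0}^{t-1}e^{-(S_k-Z_k)}\Big).
$$

So, for $1\le t\le2n$,

$$
S_t\le\log R_t\le S_t+Cn^{0.02},\qquad\log(R_t/Q_t^1)\ge Z_t-Cn^{0.02}.
$$

By (15), $R_t<A$ for $t\le t_0-w$, and $R_t\ge A$ for $t_0+w\le t\le2n$. Likewise, the gate is open for $t_C+w\le t\le2n$.

If $t_C-t_0\le-2w$, it follows that $N=\tau$. Otherwise,

$$
N-\tau\le(t_C-t_0)^++2w+1\le t_C-t_0+5w.
$$

In both cases $N-\tau\le(t_C-t_0+5w)^+$. By (14), condition (9) holds. Lemma 3 gives $\mathrm{WADD}(T_{\rm G})\le V_0(\gamma)+\Delta+o(1)$.

### 3. Lower bound

Let $T$ satisfy $\mathbb E_\infty T\ge\gamma$ and $\mathrm{PC}_C(T)\le\beta$, and put $d=\mathrm{WADD}(T)$. We may assume $d\le V_0(\gamma)+\Delta=n+O(1)$. All estimates below are uniform over such $T$. Write $q_\nu=\mathbb P_\infty(T\ge\nu)$.

*Step 1: the tail of $T$.* For $q_\nu>0$, let $p=\mathbb P_\infty(T<\nu+n^2\mid T\ge\nu)$. The same conditional probability under $\mathbb P_{\nu,B}$ is at least $1-d/n^2$.

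Given $\{T\ge\nu\}$, the two measures agree on the past. By Wald's identity, the KL divergence between the two conditional laws, observed up to $T\wedge(\nu+n^2-1)$, is at most $I_0(d+1)$. The data processing inequality gives

$$
I_0(d+1)\ge(1-d/n^2)\log(1/p)-\log2.
$$

Thus $p\ge1/(C\gamma)$. Iterating, $q_{\nu+\ell}\le q_\nu/2$ for all $\nu$, with an integer $\ell=O(\gamma n^2)$.

Let $M$ be the largest $\nu$ with $q_\nu\ge n^{-3}$. Then

$$
M=O(\gamma n^3),\qquad\sum_{\nu>M}q_\nu\le2\ell n^{-3}=o(\gamma).
$$

*Step 2: a competing classical rule.* Let $\tau'=\tau^0_{\gamma n^9}$ and $T'=\min\{T,\tau',M\}$. Under $\mathbb P_\infty$, the zero-start SR statistic is a submartingale with mean $t$. Doob's inequality gives $\mathbb P_\infty(\tau'\le M)\le M/(\gamma n^9)=O(n^{-6})$. Hence

$$
\mathbb P_\infty(T'\ge\nu)\ge(1-O(n^{-3}))q_\nu\quad\text{for }\nu\le M. \tag{16}
$$

Summing over $\nu$ gives $\mathbb E_\infty T'\ge(1-o(1))\gamma$.

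*Step 3: $T'$ is faster.* Fix $\nu\le M$ and work under $\mathbb P_{\nu,B}(\cdot\mid T\ge\nu)$. Compute $S,Z,t_0,t_C,\Omega$ from the post-change observations, indexed from 1. Let $N=T-\nu+1$, which is almost surely finite.

Changing measure to $\mathbb P_{\nu,C}(\cdot\mid T\ge\nu)$ shows that the event

$$
F=\{Z_N\le\log(1/\beta)-I_Cw/2\}
$$

has probability at most $\beta^{-1}e^{-I_Cw/2}\,\mathrm{PC}_C(T)\le e^{-I_Cw/2}$.

On $\Omega\setminus F$, (15) gives $N>t_C-w$. After $t$ post-change observations the SR statistic is at least $e^{S_t}$, so (15) also gives $\tau'-\nu\le t_0+w$. Therefore, on $\Omega\setminus F$,

$$
(T-\nu)^+-(T'-\nu)^+\ge(t_C-t_0-3w)^+.
$$

The left side is always nonnegative. The right side has second moment $O(n)$, so discarding $\Omega^c\cup F$ changes its mean by $o(1)$. By (14),

$$
\mathbb E_{\nu,B}(T'-\nu)^+\le(d-\Delta+o(1))\,q_\nu.
$$

Since $T'\le M$ and $d=O(n)$, (16) gives $\mathrm{WADD}(T')\le d-\Delta+o(1)$. On the other hand, Step 2 and Lemma 1(c) give

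$$
\mathrm{WADD}(T')\ge V_0((1-o(1))\gamma)=V_0(\gamma)-o(1).
$$

Thus $d\ge V_0(\gamma)+\Delta-o(1)$, which completes the proof. ∎
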